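# Convergence of Replica Exchange Stochastic Gradient Langevin Dynamics via a One-Step Entropy Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange stochastic gradient Langevin dynamics (reSGLD) runs two noisy Langevin chains at different temperatures and occasionally exchanges their positions. Deng, Feng, Gao, Liang and Lin (2020) bound its 2-Wasserstein distance to the target by an accelerated exponential term plus errors from the step size, the gradients and the swaps. Their argument follows a continuous-time jump diffusion path by path. We give a short proof that works directly with the iterates: a single potential, essentially the relative entropy, contracts at every step. The proof keeps the assumptions, the step-size range, the accelerated rate and all three error exponents. An optional refinement makes the constants independent of the number of iterations.

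## 1 Introduction

Sampling from a multimodal posterior on a large dataset calls for cheap iterations and for moves between modes. Stochastic gradient Langevin dynamics (Welling and Teh, 2011) supplies the first, and replica exchange (Swendsen and Wang, 1986) the second. Chen et al. (2019) explained the benefit of swaps in continuous time through an extra term in the Dirichlet form. Deng et al. (2020) introduced reSGLD, and their main theorem weighs this benefit against the mini-batch errors.

Their proof recasts swaps of positions as swaps of temperatures, following Dupuis et al. (2012). It couples the algorithm to a jump diffusion and to an auxiliary noise-free chain, and applies the Burkholder–Davis–Gundy and Grönwall inequalities. A separate argument gives entropy decay for the jump diffusion. Li et al. (2023) adapt this proof to a variant of the algorithm. Deng et al. (2021) use a change of Poisson measure and a weighted transportation inequality instead. This improves the dependence on time, but the step size $\eta$ then enters as $\eta^{1/4}$ rather than $\eta^{1/2}$.

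The obstacle in a pathwise comparison is that one mismatched swap separates the paths by a distance of order one. The original proof is incomplete at this point. Its estimate of the term $\mathcal J_2$ counts only mismatches created in the current step, and it identifies a difference of swapping rates at two different points with the noise in the rate. We use none of its lemmas.

In this paper we compare each iterate directly with the target, as Vempala and Wibisono (2019) do for a single chain and Yang and Wibisono (2022) do for inexact gradients. For the Langevin update, we combine the usual Girsanov estimate (Dalalyan, 2017; Raginsky et al., 2017) with the entropic form of hypercontractivity (Carlen and Cordero-Erausquin, 2009; Liu et al., 2017; see also Salez, 2026). For the swap, we use a truncated form of an elementary inequality from Markov chain theory (Diaconis and Saloff-Coste, 1996). A trajectory that makes a swap the exact rule would refuse is measured by its energy, which no swap can change. The contributions are as follows.

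1. We prove the theorem from two one-step inequalities and a scalar recursion. No jump diffusion, temperature swapping or coupling of paths is needed.
2. We obtain the acceleration constant as the theorem defines it, along the iterates. The errors need only second moments, and the initial law needs only finite relative entropy.
3. The Grönwall constants, which grow exponentially with time, are replaced by one factor linear in time. Appendix B, which the main proof does not use, removes that factor too.

## 2 Preliminaries

We make the two assumptions of Deng et al. (2020) on the energy $U:\mathbb R^d\to\mathbb R$.

**Assumption 1 (Smoothness).** $\nabla U$ is $C$-Lipschitz.

**Assumption 2 (Dissipativity).** $\langle z,\nabla U(z)\rangle\ge a|z|^2-b$ for all $z$, where $a>0$ and $b\ge0$.

Normalize $\min U=0$ and fix temperatures $0<\tau_1<\tau_2$. For $x=(x_1,x_2)\in\mathbb R^{2d}$, put
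$$G(x)=U(x_1)+U(x_2),\qquad \Lambda=\operatorname{diag}(\tau_1I_d,\tau_2I_d),\qquad \pi(x)\propto e^{-U(x_1)/\tau_1-U(x_2)/\tau_2}.$$
A bar denotes the swap: $\bar x=(x_2,x_1)$ and $\bar g(x)=g(\bar x)$. The exact swapping rate is $s=1\wedge S$, where $S=\bar\pi/\pi$. Both $G$ and $s\pi=\pi\wedge\bar\pi$ are invariant under the swap.

For a swapping intensity $r\ge0$, the Dirichlet forms without and with swaps (Chen et al., 2019) are $\mathcal E$ and $\mathcal E_S=\mathcal E+J$, where
$$\mathcal E(g)=\int\langle\nabla g,\Lambda\nabla g\rangle\,d\pi,\qquad J(g)=\frac r2\int s\,(g-\bar g)^2\,d\pi .$$

Write $H(\nu)=D(\nu\|\pi)$ for the relative entropy and $\|\cdot\|_p$ for the $L^p(\pi)$ norm. Let $c=c_{\rm LS}$ and $c_T$ be any constants for which the log-Sobolev and transportation inequalities
$$H(\nu)\le 2c\,\mathcal E\big(\sqrt{d\nu/d\pi}\big),\qquad \mathcal W_2(\nu,\pi)^2\le 2c_TH(\nu)\tag{1}$$
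hold for all $\nu\ll\pi$. Appendix A.1 recalls why $c$ exists. By the theorem of Otto and Villani (2000), one may take $c_T=\tau_2c$; see Bakry et al. (2014, Theorem 9.6.1).

Let $P_t$ be the semigroup of the diffusion without swaps, $dZ_t=-\nabla G(Z_t)\,dt+\sqrt{2\Lambda}\,dW_t$. We use three classical facts.

- **Donsker–Varadhan formula.** $D(\nu\|\nu')=\sup_g\{\int g\,d\nu-\log\int e^g d\nu'\}$, where $g$ ranges over bounded measurable functions.
- **Hypercontractivity** (Gross, 1975; Bakry et al., 2014, Theorem 5.2.3). If $q>1$ and $p=1+e^{-2t/c}(q-1)$, then $\|P_tg\|_q\le\|g\|_p$.
- **Girsanov's bound.** For fixed $x,v\in\mathbb R^{2d}$,
$$D\big(\mathcal N(x-\eta v,2\eta\Lambda)\,\big\|\,P_\eta(x,\cdot)\big)\le\frac1{4\tau_1}\int_0^\eta\mathbb E\big|\nabla G(x-tv+\sqrt{2\Lambda}\,W_t)-v\big|^2dt.\tag{2}$$

## 3 Replica Exchange Stochastic Gradient Langevin Dynamics

Iteration $i\ge0$ consists of a sampling step and a swapping step:
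$$Y_i=X_i-\eta\big(\nabla G(X_i)+\phi_i\big)+\sqrt{2\eta\Lambda}\,\xi_i,\qquad
X_{i+1}=\begin{cases}\bar Y_i&\text{if }u_i<r\eta\,\big(1\wedge(S(Y_i)+\psi_i)\big),\\ Y_i&\text{otherwise.}\end{cases}$$
The variables are drawn in the order $\phi_i,\xi_i,\psi_i,u_i$. Here $\xi_i$ is standard Gaussian and $u_i$ is uniform on $[0,1]$, each independent of everything drawn before it. The errors $\phi_i$ and $\psi_i$ may be biased and may depend on the whole past, so adaptive corrections of the swapping rate are covered.

Fix $k\ge1$. Let $\mu_i$ be the law of $X_i$, put $g_i=\sqrt{d\mu_i/d\pi}$, and define
$$\Phi^2=\max_{i<k}\mathbb E|\phi_i|^2,\qquad \Psi=\max_{i<k}\sqrt{\mathbb E\psi_i^2},\qquad \delta_S=\min_{1\le i\le k}\frac{\mathcal E_S(g_i)}{\mathcal E(g_i)}-1=\min_{1\le i\le k}\frac{J(g_i)}{\mathcal E(g_i)}.$$
Indices with $\mu_i=\pi$ are omitted, and $J/\infty=0$. A minimum over more indices would only weaken the bound below. We assume that $\Phi$, $\Psi$ and $H(\mu_0)$ are finite and that $\mu_k\ne\pi$, since otherwise there is nothing to prove. By (1), $\mathbb E|X_0|^2<\infty$.

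Throughout, $0<\eta<1\wedge a/C^2$. The letter $K$ denotes a constant that may change from line to line. It depends only on $d,\tau_1,\tau_2,r,C,a,b,c,c_T$ and $\mathbb E|X_0|^2$.

## 4 Convergence Analysis

Call a swap *spurious* if it occurs although $u_i\ge r\eta\,s(Y_i)$, and *legitimate* otherwise. A spurious swap can move mass to a place where $\pi$ is tiny, which is expensive in entropy. We therefore mark such trajectories and charge them their energy instead. For a random vector $X$ and an event $A$ of marked trajectories with $\mathbb P(A)<1$, define
$$F(X,A)=\mathbb P(A^c)\,H(X\mid A^c)+\frac1{\tau_2}\,\mathbb E[G(X);A],$$
where $H(X\mid A^c)$ means $H$ of the conditional law. In particular, $F(X_i,\emptyset)=H(\mu_i)$.

In the next two lemmas, $i<k$ and $A$ is determined before iteration $i$. They also assume $\Phi\le1$ and $r\eta\le\frac12$. Outside this range the theorem follows from a moment bound.

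**Lemma 1 (Sampling step).** *If $\varepsilon\ge\sqrt{\eta+\Phi^2+\mathbb P(A)}$ and $F=F(X_i,A)$ is finite, then*
$$F(Y_i,A)\le e^{-2\eta/c}F+K\eta\varepsilon\big(\varepsilon+\sqrt F\big).$$

**Lemma 2 (Swapping step).** *Let $A'$ be the union of $A$ and the event of a spurious swap at iteration $i$. Let $f$ be the density with respect to $\pi$ of the measure $\mathbb P(X_{i+1}\in\cdot\,,A'^c)$. Then $\mathbb P(A')<1$, $\mathbb P(A')\le\mathbb P(A)+r\eta\Psi$, and*
$$F(X_{i+1},A')+4\eta J(\sqrt f)\le F(Y_i,A)+K\eta(\eta+\Psi).$$

The sampling step supplies the rate $1/c$, and the swapping step adds $\delta_S/c$.

**Theorem 1 (Convergence of reSGLD).** *Under Assumptions 1 and 2, for $0<\eta<1\wedge a/C^2$ and $k\ge1$,*
$$\mathcal W_2(\mu_k,\pi)\le D_0\,e^{-k\eta(1+\delta_S)/c_{\rm LS}}+K\sqrt{\eta+\Phi^2+(1+k\eta)\Psi},\qquad D_0=\sqrt{2c_TD(\mu_0\|\pi)}.$$

This is the main theorem of Deng et al. (2020), in the logarithm-free form given in their supplement. There, all three error constants depend on $k\eta$ through Grönwall's inequality.

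Two conventions matter in comparing the statements. First, their displayed formula for $\mathcal E_S$ writes $S$ for the truncated rate $1\wedge S$. Second, they take $c_T=c_{\rm LS}$. This choice is admissible in (1) when $\tau_2\le1$, and for all temperatures once $c_{\rm LS}$ is enlarged by the factor $1\vee\tau_2$. Theorem 1 then gives their $D_0$ exactly. Requiring admissibility loses nothing: with $k=1$, no noise and $\eta\to0$, a bound of this form implies the transportation inequality in (1).

## 5 Conclusion and Future Work

The trade-off between acceleration and accuracy in reSGLD can be read off from a single iteration, without passing to continuous time. As in the original theorem, the intensity $r$ is fixed and $\delta_S$ depends on the laws of the iterates. It would be useful to have constants that stay bounded when $r=1/\eta$, and lower bounds on $\delta_S$ for concrete multimodal targets.

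# Supplementary Material

Appendix A proves Theorem 1. Appendix B gives the time-uniform refinement.

## A Convergence Analysis

### A.1 Background

The assumptions give $a\le C$ and the standard bounds
$$a^2|z|^2-2ab\le|\nabla U(z)|^2\le 2CU(z),\qquad |\nabla U(z)|\le C|z|+K,\qquad U(z)\le K(1+|z|^2).$$
Hence the normalizing constants of both marginals of $\pi$ lie in $[1/K,K]$, and $\int|x|^2d\pi\le K$.

**Existence of $c$.** This is the classical ground-state argument; see, for example, Cattiaux (2005). Put $V=-\log\pi$ and $h=g\sqrt\pi$ for $g\in C_c^\infty$. Integration by parts gives
$$\int|\nabla g|^2d\pi=\int\Big(|\nabla h|^2+\big(\tfrac14|\nabla V|^2-\tfrac12\Delta V\big)h^2\Big)dx.$$
Since $\Delta V$ is essentially bounded, $\int(|\nabla h|^2+|x|^2h^2)\,dx\le K(\mathcal E(g)+\|g\|_2^2)$. By Rellich's theorem, the domain of $\mathcal E$ embeds compactly in $L^2(\pi)$. As $\mathcal E$ vanishes only on constants, a Poincaré inequality follows.

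For $\|g\|_2=1$, the Euclidean log-Sobolev inequality $\int h^2\log h^2\le\int|\nabla h|^2$ also gives $\int g^2\log g^2\,d\pi\le K(\mathcal E(g)+1)$. Such a defective log-Sobolev inequality and a Poincaré inequality together imply the first inequality in (1) (Bakry et al., 2014, Proposition 5.1.3).

**Second moments.** We argue as in Raginsky et al. (2017). Since $\eta C^2\le a$,
$$|x-\eta\nabla G(x)|^2\le(1-a\eta)|x|^2+K\eta(1+|x|).\tag{3}$$
Swaps preserve the norm, so Young's inequality gives
$$\mathbb E|X_{i+1}|^2=\mathbb E|Y_i|^2\le(1-a\eta/2)\,\mathbb E|X_i|^2+K\eta(1+\Phi^2).$$
Therefore
$$\mathbb E|X_i|^2\le K(1+\Phi^2)\qquad(i\le k).\tag{4}$$
In particular, $\mathcal W_2(\mu_k,\pi)\le K(1+\Phi)$, which proves Theorem 1 if $\Phi>1$ or $r\eta>\frac12$. From now on, $\Phi\le1$ and $r\eta\le\frac12$.

**Pointwise forms of (1).** We test (1) on Gaussians, in the spirit of Chewi and Stromme (2024). Let $\nu$ be the product of the first marginal of $\pi$ and $\mathcal N(z,I_d)$. Comparing means gives $\mathcal W_2(\nu,\pi)\ge|z|-K$. Smoothness gives, with $\xi$ standard Gaussian,
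$$|\tau_2H(\nu)-U(z)|\le K,\qquad 4\tau_2\,\mathcal E\big(\sqrt{d\nu/d\pi}\big)=\mathbb E|\nabla U(z+\xi)-\tau_2\xi|^2\le(|\nabla U(z)|+K)^2.$$
Apply (1) with $z=x_1$ and $z=x_2$, and combine the results by the triangle inequality in $\mathbb R^2$:
$$\sqrt{2G(x)/c}\le|\nabla G(x)|+K,\qquad |x|\le\sqrt{2c_TG(x)/\tau_2}+K.\tag{5}$$

### A.2 Analysis of the sampling step

**Proof of Lemma 1.** Drop the index $i$ and put $v=\nabla G(X)+\phi$. By (4), $\mathbb E|v|^2\le K$.

*Entropy term.* Let $\kappa$ be the left side of (2) at $(X,v)$. Smoothness gives $\kappa\le K\eta(|\phi|^2+\eta^2|v|^2+\eta)$, so $\mathbb E\kappa\le K\eta\varepsilon^2$.

Take $q>1$ and $p=1+e^{-2\eta/c}(q-1)$, and write $\mathbb E'$ for expectation given $A^c$. For bounded $g$, apply the Donsker–Varadhan formula twice and then hypercontractivity:
$$\begin{aligned}\mathbb E'g(Y)&\le\mathbb E'\kappa+\mathbb E'\log P_\eta e^g(X)\\&\le\mathbb E'\kappa+\tfrac1qH(X\mid A^c)+\log\|P_\eta e^g\|_q\\&\le\mathbb E'\kappa+\tfrac1qH(X\mid A^c)+\tfrac1p\log\textstyle\int e^{pg}d\pi.\end{aligned}$$
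Multiplying by $p$ and taking the supremum over $g$ yields
$$H(Y\mid A^c)\le\tfrac pqH(X\mid A^c)+p\,\mathbb E'\kappa.$$
Now $p\le q$ and $p/q\le e^{-2\eta/c}+K\eta/q$. The choice $q=2+\sqrt F/\varepsilon$ therefore gives
$$\mathbb P(A^c)H(Y\mid A^c)\le e^{-2\eta/c}\,\mathbb P(A^c)H(X\mid A^c)+K\eta\varepsilon(\varepsilon+\sqrt F).$$

*Energy term.* By (5) and smoothness, $2G/c-K\sqrt G\le|\nabla G|^2\le2CG$. Averaging over $\xi$ alone,
$$\begin{aligned}\mathbb E_\xi G(Y)&\le G(X)-\eta\langle\nabla G(X),v\rangle+K\eta^2|v|^2+K\eta\\&\le e^{-2\eta/c}G(X)+K\eta\sqrt{G(X)}\,(1+|\phi|)+K\eta^2|v|^2+K\eta.\end{aligned}$$
Integrate over $A$ and apply Cauchy–Schwarz:
$$\mathbb E[G(Y);A]\le e^{-2\eta/c}\,\mathbb E[G(X);A]+K\eta\varepsilon(\varepsilon+\sqrt F).$$
Dividing by $\tau_2$ and adding the entropy term proves the lemma. ∎

### A.3 Analysis of the swapping step

**Proof of Lemma 2.** Put $\alpha=r\eta\le\frac12$. Given everything drawn before $u_i$, a spurious swap has probability at most $\alpha(1\wedge|\psi_i|)$. This proves the claims about $\mathbb P(A')$.

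Let $\rho$ be the Lebesgue density of $\mathbb P(Y_i\in\cdot\,,A^c)$. It is a mixture of Gaussians with covariance $2\eta\Lambda$, so it is positive and bounded. Let $\ell$ and $w$ be the parts of $\rho$ that undergo a legitimate swap and a spurious swap, respectively. Then $\ell+w\le\alpha\rho$ and
$$\rho':=f\pi=\rho-\ell-w+\bar\ell\ \ge\ (1-\alpha)\rho.$$
The density $\rho'$ is bounded and has a finite second moment, so $\int\rho'|\log f|<\infty$. Each of $\rho,\ell,w,\bar\ell$ is at most $2\rho'$, so $\log f$ is integrable against all four.

Put $m=\int\rho'\le\int\rho\le1$. The entropy term of $F(X_{i+1},A')$ is $\int\rho'\log(f/m)$. That of $F(Y_i,A)$ is at least $\int\rho\log(f/m)$, because relative entropy is nonnegative. Since $\bar G=G$, subtraction gives
$$F(X_{i+1},A')-F(Y_i,A)\le\int w\Big(\frac G{\tau_2}-\log\frac fm\Big)-\int\ell L,\qquad L:=\log(f/\bar f).\tag{6}$$

*Spurious swaps.* We have $G/\tau_2+\log\pi\le K$, because $U\ge0$ and $\tau_1<\tau_2$. Using $\log t\le\sqrt t$,
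$$\frac{G(y)}{\tau_2}-\log\frac{f(y)}m\le K+\log\frac1{\rho'(y)}\le h(y):=K+|y|+\sqrt{e^{-|y|}/\rho'(y)}.$$
By (4) and $\rho\le2\rho'$, we have $\int h^2\rho\le K$. The first integral in (6) is therefore at most
$$\alpha\,\mathbb E\big[|\psi_i|\,h(Y_i);A^c\big]\le K\eta\Psi.$$

*Legitimate swaps.* Put $\ell_*=\alpha s\rho'/(1-\alpha)$, so that $\ell\le\alpha s\rho\le\ell_*$. The two gaps satisfy
$$\int(\alpha s\rho-\ell)\le\alpha\Psi,\qquad\int(\ell_*-\alpha s\rho)\le\alpha\int\Big(\frac{\rho'}{1-\alpha}-\rho\Big)\le2\alpha^2.$$
Hence
$$\int\ell L\ge\int\ell\,(L\wedge5)\ge\frac\alpha{1-\alpha}\int sf\,(L\wedge5)\,d\pi-5\alpha(\Psi+2\alpha).$$
For real numbers $x\ge y>0$,
$$x\big(\log\tfrac xy\wedge5\big)-y\log\tfrac xy\ge4(\sqrt x-\sqrt y)^2.$$
If $\log(x/y)\le5$, this is the standard inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$. Otherwise the left side is at least $5x-x=4x$.

Since $s\pi$ is invariant under the swap, pairing each point with its image gives
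$$\int sf\,(L\wedge5)\,d\pi\ge2\int s\Big(\sqrt f-\sqrt{\bar f}\Big)^2d\pi.$$
Thus $\int\ell L\ge4\eta J(\sqrt f)-K\eta(\eta+\Psi)$. Substituting both estimates in (6) proves the lemma. ∎

### A.4 Summary: convergence of reSGLD

**Proof of Theorem 1.** The functional $\sqrt J$ is a seminorm that vanishes on constants, and the symmetry of $s\pi$ gives $J(g)\le2r\|g\|_2^2$. Also $\|g_i\|_2=1$ and $\|g_i-1\|_2^2\le H(\mu_i)$, the usual comparison of Hellinger distance with relative entropy. With (1) and the definition of $\delta_S$, these give
$$\delta_SH(\mu_i)\le2cJ(g_i)\le4rc\,\big(1\wedge H(\mu_i)\big)\qquad(1\le i\le k).\tag{7}$$
Taking $i=k$ shows that $\delta_S\le4rc$.

*The marked events.* Start with $A_0=\emptyset$. Given $A_i$, let $A_i'$ and $f$ be as in Lemma 2. Let $A_{i+1}$ be whichever of $A_i'$ and $\emptyset$ gives the smaller value of $F(X_{i+1},\cdot)$; this choice is deterministic. Put
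$$F_i=F(X_i,A_i),\qquad\varepsilon^2=\eta+\Phi^2+\Psi+rk\eta\Psi.$$
Then $F_i\le H(\mu_i)$, and every $A_i$ and $A_i'$ has probability at most $\varepsilon^2$.

*The recursion.* Lemmas 1 and 2 give
$$F_{i+1}+4\eta J(\sqrt f)\le e^{-2\eta/c}F_i+K\eta\varepsilon\big(\varepsilon+\sqrt{F_i}\big).$$
Since $f\le g_{i+1}^2$, we have $\|g_{i+1}-\sqrt f\|_2^2\le\mathbb P(A_i')\le\varepsilon^2$. So (7) gives $\sqrt{J(\sqrt f)}\ge\sqrt{\delta_SF_{i+1}/(2c)}-K\varepsilon$. Therefore
$$4\eta J(\sqrt f)\ge\frac{2\eta\delta_S}{c}F_{i+1}-K\eta\varepsilon\sqrt{F_{i+1}}\ge\big(e^{2\eta\delta_S/c}-1\big)F_{i+1}-K\eta^2-K\eta\varepsilon\sqrt{F_{i+1}},$$
where we used that $\delta_S$ and $\delta_SF_{i+1}$ are both at most $4rc$.

Set $\lambda=e^{-\eta(1+\delta_S)/c}$ and $h_i=\sqrt{F_i+\varepsilon^2}$. Note that $\lambda\ge1/K$ and $\eta/K\le1-\lambda\le K\eta$. The last two displays yield
$$h_{i+1}^2-\lambda^2h_i^2\le K\eta\varepsilon\,(h_{i+1}+\lambda h_i),\qquad\text{that is,}\qquad h_{i+1}\le\lambda h_i+K\eta\varepsilon.$$
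Summing the geometric series gives $\sqrt{F_k}\le\lambda^k\sqrt{H(\mu_0)}+K\varepsilon$.

*Return to $\mathcal W_2$.* Couple the law of $X_k$ given $A_k^c$ optimally with $\pi$, and its law given $A_k$ independently with $\pi$. Use (1) on $A_k^c$ and the second inequality of (5) on $A_k$. By Minkowski's inequality,
$$\mathcal W_2(\mu_k,\pi)\le\sqrt{2c_TF_k}+K\sqrt{\mathbb P(A_k)}\le D_0\lambda^k+K\varepsilon.$$
This is the claimed bound. ∎

## B A Bound Uniform in Time

The factor $k\eta$ entered only through the probability of the marked event. It disappears if we mark fewer trajectories.

**Theorem 2.** *Theorem 1 holds with $(1+k\eta)\Psi$ replaced by $\Psi$.*

**Proof.** As before, we may assume $\Phi\le1$ and $r\eta\le\frac12$. Put $\theta=1-a\eta/4$ and
$$Q_i=\eta\sum_{j<i}\theta^{i-1-j}|\phi_j|,\qquad R_i=\theta^i|X_0|+Q_i,\qquad N_i=(|X_i|-R_i)_+.$$
Minkowski's inequality gives $\mathbb EQ_i^2\le K\Phi^2$.

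We claim that $\mathbb EN_i^4\le K$. We have $|x-\eta\nabla G(x)|\le\theta|x|+K\eta$, by (3) for large $|x|$ and by the triangle inequality for bounded $|x|$. So $X_i-\eta(\nabla G(X_i)+\phi_i)$ differs from its projection onto the centered ball of radius $R_{i+1}$ by a vector $z$ with $|z|\le\theta N_i+K\eta$. This vector is independent of $\xi_i$, and $N_{i+1}\le|z+\sqrt{2\eta\Lambda}\,\xi_i|$. Convexity gives $|z|^4\le\theta N_i^4+K\eta$, whence
$$\mathbb EN_{i+1}^4\le\theta\,\mathbb EN_i^4+K\eta(1+\mathbb EN_i^2)\le(1-a\eta/8)\,\mathbb EN_i^4+K\eta.$$
Since $N_0=0$, the claim follows.

Now mark a spurious swap at iteration $i$ only if $\theta^{i+1}|X_0|>1$. By the Cauchy–Schwarz and Markov inequalities, the total marked probability is at most
$$r\eta\Psi\sum_{i\ge0}\theta^{i+1}\sqrt{\mathbb E|X_0|^2}\le K\Psi.$$

In the proof of Lemma 2, let $w$ count only marked spurious swaps, and let $w_0$ count the other spurious swaps. Then $\rho'$ gains the term $\bar w_0-w_0$. It still satisfies $\rho'\ge(1-\alpha)\rho$ and $\int\rho'\le\int\rho$, so the estimates there remain valid. The only change is an extra term $\int w_0\log(\bar f/f)$ on the right of (6).

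We have $\log(\bar f/f)\le\sqrt{\bar\rho'/\rho'}+K(1+|y|^2)$. At an unmarked spurious swap, $|Y_i|\le1+N_{i+1}+Q_{i+1}$, and the right side is determined before $u_i$. The extra term is therefore at most
$$K\eta\,\mathbb E\Big[(1\wedge|\psi_i|)\Big(\sqrt{\bar\rho'(Y_i)/\rho'(Y_i)}+1+N_{i+1}^2+Q_{i+1}^2\Big);A^c\Big]\le K\eta(\Psi+\Phi^2).$$
Here we applied Cauchy–Schwarz to the first three summands, using $\int\rho\,\bar\rho'/\rho'\le2$, and bounded $1\wedge|\psi_i|$ by $1$ in the last. Appendix A.4 now applies unchanged with $\varepsilon^2=\eta+\Phi^2+K\Psi$. ∎
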